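\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive stepsizes: A sharp threshold between generalization and overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGrad-Norm converges on smooth training losses from any initial stepsize, and experiments suggest that this robustness costs nothing in test error. We determine when this is true for convex $L$-smooth losses in unrestricted dimension. If the initial stepsize is below $2/L$, then multi-pass stochastic AdaGrad-Norm attains the optimal excess risk $n^{-1/2}$ from $n$ examples, up to logarithms, for every batch size. If it is above $2/L$ by any fixed amount, the algorithm can drive the training loss to zero while the test loss stays above a constant. In the batch setting, even the best iterate then has worst-case excess risk $\Theta(1/\log n)$. We also prove that a better update of the stepsize cannot repair this. Every deterministic, rotation-invariant stepsize rule for batch gradient descent that adapts to the unknown smoothness constant needs $\exp(\varepsilon^{-\Omega(1)})$ examples to reach excess risk $\varepsilon$, on a class where a tuned constant stepsize needs $O(1/\varepsilon)$.
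\end{abstract}

\section{Introduction}

Suppose we wish to minimize a risk $F(x)=\E_z f(x;z)$ over $\R^d$ and have an i.i.d.\ sample $S=(z_1,\dots,z_n)$. Stochastic gradient descent (SGD) draws batches $I_t\subseteq\{1,\dots,n\}$ of size $B$ and computes
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-h_tG_t,\qquad G_t=\frac1B\sum_{i\in I_t}\nabla f(x_t;z_i).
\end{equation}
Once examples are reused, convergence theorems for \eqref{eq:sgd} apply to the training loss $F_S=\frac1n\sum_i f(\cdot\,;z_i)$. The quantity that matters to the user is the excess risk $F(x_t)-F^*$, where $F^*=\min F$. In high dimension these are different questions even for convex losses, since a minimizer of $F_S$ can have constant excess risk \citep{ssss,feldman}.

For convex $L$-smooth losses and stepsizes $h_t\le 2/L$ fixed in advance, the gap is closed by stability: two runs on neighboring samples use the same nonexpansive updates and stay close \citep{hrs}. That argument needs the stepsizes to be tuned to $L$ and independent of the data. Adaptive methods give up both properties.

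\subsection{Stepsize adaptation and generalization}

AdaGrad-Norm, the scalar form of AdaGrad \citep{duchi,mcmahan}, takes
\[
h_t=\eta/b_{t+1},\qquad b_{t+1}^2=b_t^2+\|G_t\|^2 .
\]
\citet{wwb} proved that it converges for all $\eta,b_0>0$. In particular, it does not need a condition $b_0\gtrsim\eta L$ like the one in \citet{liorabona}. In their multi-epoch experiments the test accuracy was about as insensitive to $b_0$ as the training accuracy. They point out that their theory leaves this unexplained, and they ask whether theory can identify the best way to adapt a stepsize.

We address both questions for smooth convex losses. The condition on $b_0$ that is unnecessary for optimization turns out to be necessary and sufficient for worst-case generalization, and the obstruction applies to all rules that adapt to $L$.

\subsection{Main contributions}

Informally, our three theorems are as follows. No upper bound depends on the dimension.
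\begin{itemize}
\item If $b_0>\eta L/2$, then AdaGrad-Norm attains excess risk $\widetilde O(n^{-1/2})$ for every batch size, however many passes this takes. This follows from Theorem~\ref{thm:above}, which covers general nonincreasing stepsizes that may depend on the whole sample and on the current batch.
\item If $b_0<\eta L/2$, then for every batch size there is a realizable problem on which the training losses are summable, yet the risk is bounded below by a constant at all times after $O(\log n)$ epochs. For $B=n$, the worst-case excess risk of the best iterate is $\Theta(1/\log n)$ (Theorem~\ref{thm:below}).
\item Suppose a deterministic rule computes the stepsize of batch gradient descent from the observed values and inner products of gradients. If its optimization error scales with the true smoothness constant and decays at any polynomial rate, then on some realizable problem all of its iterates have risk at least $1/\mathrm{polylog}(n)$ (Theorem~\ref{thm:all}).
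\end{itemize}
The lower bounds are worst-case statements and do not contradict the experiments. They show that an explanation of the experiments must use more than smoothness, convexity and realizability.

\subsection{Previous work}

For predetermined stepsizes of order $1/L$ or smaller, the stability analysis of \citet{hrs} was refined by \citet{leiying} and \citet{nikolakakis}. They obtain excess risk $O(n^{-1/2})$, and $O(1/n)$ in the realizable case. For AdaGrad-Norm, \citet{lei} derives risk bounds from the probability that a given example is never drawn, which is informative for less than one pass. \citet{zhou} analyze adaptive methods with added noise. Later convergence results, such as those of \citet{faw}, bound the risk only when each gradient uses fresh data.

On the negative side, \citet{wilson} show that coordinate-wise methods can generalize badly. Those methods change the direction of the gradient, whereas a scalar rule does not. \citet{chen} prove a trade-off between stability and speed. The work closest to our lower bounds is that of \citet{attia}, who show that Nesterov's method can amplify a perturbation of size $1/n$ to constant size in $O(\log n)$ steps. We use the same idea of exponential amplification, but a lower bound on the risk requires more than instability.

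Gradient methods are known to overfit nonsmooth convex losses \citep{amir,ssk,livni,vansover}, and sharpness-aware methods can overfit smooth ones \citep{svk}. We borrow two devices from this literature. One is a coordinate that is penalized only by unseen examples \citep{ssss}. The other is storing the sample in the iterate \citep{ssk,livni}. We also use the interpolation theorem of \citet{taylor}, a resisting oracle \citep{ny}, and the tridiagonal quadratic of \citet{nesterov}. Finally, \citet{carmon} study the statistical price of an unknown distance or Lipschitz constant for unrestricted algorithms. The price found here arises from unknown smoothness and the reuse of data.

\subsection{Future work}

We do not settle the case $b_0=\eta L/2$, and we have not optimized the powers of $\log n$ in Theorems~\ref{thm:above} and~\ref{thm:all}. Our hard problems have dimension at least exponential in $n$; nearly linear dimension may suffice. Theorem~\ref{thm:all} does not cover randomized rules or line searches that discard trial points. It also does not restrict methods that add regularization or compare several restarts on held-out data. The main remaining question is which structural property of practical losses makes long steps harmless.

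\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use the standard inequalities
\begin{equation}\label{eq:coco}
\|\nabla\psi(x)-\nabla\psi(y)\|^2\le L\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y},\qquad
\|\nabla\psi(x)\|^2\le 2L(\psi(x)-\inf\psi)
\end{equation}
for convex $L$-smooth $\psi$. The Huber function $\chi_\beta(s)$ equals $s^2/2$ for $|s|\le\beta$ and $\beta|s|-\beta^2/2$ otherwise. The positive constants $c,C$ may change from line to line and never depend on $n$, $B$ or $d$.

\section{AdaGrad-Norm generalization}

We study the following algorithm. The batch setting is the case $B=n$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (multi-pass AdaGrad-Norm). Input: $S$, $x_0$, $\eta>0$, $b_0>0$, $1\le B\le n$.\\
For $t=0,1,\dots$: draw a uniform $B$-element set $I_t\subseteq\{1,\dots,n\}$, independently of $S$ and of the past; form $G_t$ as in \eqref{eq:sgd}; set $b_{t+1}^2=b_t^2+\|G_t\|^2$, $h_t=\eta/b_{t+1}$ and $x_{t+1}=x_t-h_tG_t$.}}
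\medskip

A problem belongs to the class $\mathcal P(L,D,\sigma)$ if
\begin{enumerate}
\item every $f(\cdot\,;z)$ is convex and $L$-smooth on $\R^d$, for some finite $d$;
\item $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$;
\item $\|\nabla f(x^*;z)\|\le\sigma$ for all $z$.
\end{enumerate}
It is \emph{realizable} if $f(x;z)\ge f(x^*;z)=0$ for all $x,z$. In that case $F^*=0$ and we can take $\sigma=0$.

The first theorem concerns iteration \eqref{eq:sgd} with batches drawn as in Algorithm 1. Let $\mathcal F_t$ be generated by $S,I_0,\dots,I_{t-1}$.

\begin{thm}[Generalization with initial stepsize below $2/L$]\label{thm:above}
Consider a problem in $\mathcal P(L,D,\sigma)$. Let $\kappa\in(0,1]$, $T\ge n\ge2$, $\tau>0$ and $R\ge D+\sigma/L+\sigma\tau/\sqrt n$. Suppose that $h_t$ is $\mathcal F_{t+1}$-measurable, that every nonzero $h_t$ is at least $1/(LT)$, and that always
\[
\frac{2-\kappa}{L}\ge h_0\ge\dots\ge h_{T-1}\ge0,\qquad
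\sum_{t<T}h_t\le\tau,\qquad \sum_{t<T}h_t^2\|G_t\|^2\le R^2 .
\]
Then for $\delta\in[1/n,1)$, with probability at least $1-\delta$,
\[
\frac1\tau\sum_{t<T}h_t\big(F(x_t)-F^*\big)\le
\frac{CR^2}{\delta}\left[\frac1\tau+L\log^4(T)\left(\frac1{\sqrt n}+\Big(\frac{L\tau}{n^2}\Big)^{1/3}\right)\right],
\]
where $C$ depends only on $\kappa$.
\end{thm}

Monotonicity cannot be dropped. Take $f(x;z)=(x-z)^2/2$ with uniform $z=\pm1$, $x_0=1$ and $B=1$. A rule that takes a zero step whenever it draws $z=-1$ stays at $x=1$.

For Algorithm 1, let $\bar x_\tau$ be the average of the iterates $x_t$ with $h_0+\dots+h_t\le\tau$, with weights proportional to $h_t$.

\begin{cor}[AdaGrad-Norm with $b_0>\eta L/2$]\label{cor:above}
Let $b_0>\eta L/2$, $n\ge2$, $4\le L\tau\le4n^2$ and $\delta\in[1/n,1)$. For every problem in $\mathcal P(L,D,\sigma)$ and every $B$, with probability at least $1-\delta$,
\[
F(\bar x_\tau)-F^*\le\frac{C\log^5n}{\delta}\Big(1+\frac{\sigma^2\tau^2}{n}\Big)
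\left(\frac1\tau+\frac1{\sqrt n}+\Big(\frac{\tau}{n^2}\Big)^{1/3}\right),
\]
where $C$ depends only on $\eta,b_0,L,D,\sigma$.
\end{cor}

For $\tau$ of order $\sqrt n$ the bound is $\widetilde O(n^{-1/2})$, which is the minimax rate up to logarithms when $\sigma>0$ \citep{ny}. On realizable problems the bound tends to zero for $\tau=n^{p}$ with any $p\in(0,2)$. The next theorem shows that the condition on $b_0$ is sharp.

\begin{thm}[AdaGrad-Norm with $b_0<\eta L/2$]\label{thm:below}
Let $0<b_0<\eta L/2$ and $D>0$. There are $c,C>0$, depending only on $\eta,b_0,L,D$, with the following property. For all $n\ge3$ and $1\le B\le n$ there is a realizable problem in $\mathcal P(L,D,0)$ with $C$-Lipschitz losses on which, with probability at least $1-2/n$, Algorithm 1 satisfies:
\begin{itemize}
\item[(1)] $\sum_{t\ge0}\frac1B\sum_{i\in I_t}f(x_t;z_i)\le C$;
\item[(2)] $F(x_t)\ge c$ for all $t\ge C(n/B)\log n$, and the same bound holds for every convex combination of iterates that gives these indices total weight at least $1/4$;
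\item[(3)] $F(x)\ge cB/(n\log n)$ for every convex combination $x$ of iterates.
\end{itemize}
Conversely, for $B=n$, all $\eta,b_0>0$ and every problem in $\mathcal P(L,D,\sigma)$, we have $\E\inf_t(F(x_t)-F^*)\le C'/\log n$, where $C'$ depends only on $\eta,b_0,L,D,\sigma$.
\end{thm}

Thus, for every batch size, the worst-case risk of $\bar x_{n^{3/2}}$ on realizable problems tends to zero on one side of $b_0=\eta L/2$ and stays constant on the other. In the batch setting, the sample complexity jumps from $\widetilde O(\varepsilon^{-2})$ to $\exp(\Theta(1/\varepsilon))$, even if an oracle chooses the stopping time.

One might hope to avoid the threshold with a different rule. A \emph{stepsize rule} for batch gradient descent on a function $\Psi$ is a sequence of maps that compute $h_t\ge0$ from the numbers
\[
\Psi(x_s),\qquad \ip{\nabla\Psi(x_s)}{\nabla\Psi(x_{s'})}\qquad(s,s'\le t).
\]
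These numbers determine the history of the run up to a rigid motion. We assume no continuity or monotonicity. For $C_0\ge1$ and $a\in(0,1]$, call the rule \emph{$(C_0,a)$-adaptive} if
\begin{equation}\label{eq:adaptive}
\min_{t<T}\Psi(x_t)\le C_0\,\lambda\,T^{-a}
\end{equation}
for all $T\ge1$, all $\lambda\in(0,1]$, and all nonnegative convex $\lambda$-smooth $\Psi$ that vanish at a point within distance $1$ of $x_0$.

For $a=1$, this says that the rule matches tuned gradient descent without being told $\lambda$. Polyak's rule $h_t=\Psi(x_t)/\|\nabla\Psi(x_t)\|^2$ is $(2,1)$-adaptive, since each step decreases the squared distance to a minimizer by at least $\Psi(x_t)/(2\lambda)$.

\begin{thm}[No adaptive rule has polynomial sample complexity]\label{thm:all}
For every $(C_0,a)$-adaptive rule and every $n\ge2$, there is a realizable problem in $\mathcal P(1,1,0)$ on which batch gradient descent on $F_S$ with this rule satisfies
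\[
\inf_{t\ge0}F(x_t)\ge c\,(\log n)^{-39/a}
\]
with probability at least $1-1/n$. Here $c>0$ depends only on $C_0$ and $a$.
\end{thm}

The rule may be designed with knowledge of $n$ and of the class $\mathcal P(1,1,0)$. On the same problems, the constant stepsize $1/2$ has expected risk $O(1/n)$ after $n$ steps \citep{nikolakakis}. The exponential loss is therefore caused by the rule's ability to speed up on smoother functions.

\section{Proof of Theorem \ref{thm:above}}

We do not prove that the rule is stable. Instead, we round its stepsizes to one of a moderate number of monotone schedules. We then delete a block of examples while keeping the rounded schedule fixed. Both changes move the iterates only slightly. The result lies in a finite set that is independent of the deleted block, so the block can serve as a test set.

\subsection{Ingredients}

Translate so that $x^*=0$, and put
\[
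\xi(z)=\nabla f(0;z),\qquad \phi(x;z)=f(x;z)-f(0;z)-\ip{\xi(z)}{x}.
\]
Then $\E\xi(z)=0$ and $\E\phi(x;z)=F(x)-F^*$. Each $\phi(\cdot\,;z)$ is convex, $L$-smooth and nonnegative, and vanishes at $0$. Let $\phi_t,\xi_t$ be the averages over the batch $I_t$, so that $G_t=\nabla\phi_t(x_t)+\xi_t$. Let $\Phi,\bar\xi$ be the averages over the sample. Sums over $t$ run from $0$ to $T-1$.

\begin{lem}\label{lem:step}
Let $\psi$ be convex and $L$-smooth, $0\le h\le(2-\kappa)/L$, $u=x-y$ and $e=\nabla\psi(x)-\nabla\psi(y)$. For every vector $p$,
\[
\|u-he-p\|^2\le\|u\|^2-\tfrac\kappa2h\ip eu-2\ip pu+\tfrac5\kappa\|p\|^2 .
\]
\end{lem}
\begin{proof}
By \eqref{eq:coco}, $h^2\|e\|^2\le(2-\kappa)h\ip eu$. Hence $\|u-he\|^2\le\|u\|^2-\kappa h\ip eu$, and
$2h\ip pe\le\frac\kappa4h^2\|e\|^2+\frac4\kappa\|p\|^2\le\frac\kappa2h\ip eu+\frac4\kappa\|p\|^2$. Now expand the square.
\end{proof}

The next lemma handles the correlation between a stepsize and its own batch.

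\begin{lem}\label{lem:noise}
Let $w_t$ be the average over $I_t$ of $n$ vectors determined by $S$, and let $\bar w=\E[w_t\mid S]$. Let $u_t$ be $\mathcal F_t$-measurable and $d_t\ge0$ be $\mathcal F_{t+1}$-measurable, with $d_{-1}=0$. Assume all these variables are bounded. Put $U=\max_{t\le T}\|u_t\|$, $Z_t=\sum_{s<t}d_s\ip{w_s}{u_s}$ and
\[
\Gamma_0=\|\bar w\|\sum_td_t+\sum_t|d_t-d_{t-1}|\,\|w_t\|,\qquad
\Gamma=\Gamma_0+\Big(\sum_td_t^2\|w_t\|^2\Big)^{1/2}.
\]
Then $|\E Z_T|\le\E[U\Gamma_0]$ and $\E\max_t|Z_t|\le C\,\E[U\Gamma]$. If also
\[
\|u_{t+1}\|^2\le\|u_t\|^2-a_t-2d_t\ip{w_t}{u_t}+c_t\qquad\text{with }a_t,c_t\ge0,
\]
then $\E[U^2+\sum_ta_t]\le C\,\E[\|u_0\|^2+\sum_tc_t+\Gamma^2]$.
\end{lem}
\begin{proof}
The process $M_t=\sum_{s<t}d_{s-1}\ip{w_s-\bar w}{u_s}$ is a martingale, and $|Z_t-M_t|\le U\Gamma_0$. By the triangle inequality, $(\sum_t(M_{t+1}-M_t)^2)^{1/2}\le U\Gamma$. The inequality of \citet{davis} states that $\E\max_t|M_t|\le C\,\E(\sum_t(M_{t+1}-M_t)^2)^{1/2}$, and the first two claims follow. For the last claim, both $U^2$ and $\sum_ta_t$ are at most $\|u_0\|^2+\sum_tc_t+2\max_t|Z_t|$. Take expectations and apply Young's inequality to $U\Gamma$.
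\end{proof}

All runs below remain within distance $D+\sigma\tau$ of $0$, by Lemma~\ref{lem:step} with $y=p=0$ and the triangle inequality. So the boundedness assumption always holds.

\subsection{Main proof}

Set $h_{-1}=2/L$ and $\ell=\log(2T)$.

\subsubsection{The original run}

Define
\[
X=\max_{t\le T}\|x_t\|,\qquad A=\sum_th_t\ip{\nabla\phi_t(x_t)}{x_t},\qquad Y=\sum_th_{t-1}^2\|\xi_t\|^2 .
\]
By monotonicity, $Y\le4\sigma^2/L^2+\sum_th_t^2\|\xi_t\|^2$. Since $\xi_t=G_t-\nabla\phi_t(x_t)$, inequality \eqref{eq:coco} gives $Y\le6R^2+4A$.

Apply Lemma~\ref{lem:noise} with $(d_t,w_t,u_t)=(h_t,\xi_t,x_t)$ for $t\ge0$. Here $\Gamma_0\le\tau\|\bar\xi\|+4\sigma/L$, so $\E\Gamma_0^2\le CR^2$. Also $\Gamma\le\Gamma_0+\sqrt Y$. Expanding the update gives
\[
\|x_t\|^2+2\sum_{s<t}h_s\ip{\nabla\phi_s(x_s)}{x_s}\le2R^2-2Z_t .
\]
Write $\varrho^2=\E X^2$. The bound on $\E Z_T$ gives $\E A\le R^2+CR\varrho$. The maximal bound then gives $\varrho^2\le2R^2+C\varrho(R^2+R\varrho)^{1/2}$. Hence $\varrho\le CR$ and
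\begin{equation}\label{eq:energy}
\E[X^2+A+Y]\le CR^2 .
\end{equation}
We have $\E[\phi_t(x_t)\mid\mathcal F_t]=\Phi(x_t)$, and $\phi_t(x_t)$ is at most both $\ip{\nabla\phi_t(x_t)}{x_t}$ and $LX^2/2$. Therefore
\begin{equation}\label{eq:train}
\E\sum_th_t\Phi(x_t)\le\E\sum_th_{t-1}\phi_t(x_t)\le\E[A+X^2]\le CR^2 .
\end{equation}

\subsubsection{Rounding the stepsizes}

Fix $\theta\in(0,1]$ and put $\epsilon=\theta^2/\ell$. Let $h_t'$ be $h_t$ rounded down to the grid
\[
\mathcal G=\big(\{0\}\cup\{(1+\epsilon)^j/(LT):j\ge0\}\big)\cap[0,2/L].
\]
The sequence $h_t'$ is nonincreasing, and $d_t=h_t-h_t'$ lies in $[0,\epsilon h_t']$. Let $x_t'$ be the run with stepsizes $h_t'$ and the same batches, and let $A'=\sum_th_t'\phi_t(x_t')$. Lemma~\ref{lem:step} with $y=0$ and $p=h_t'\xi_t$, followed by Lemma~\ref{lem:noise} and \eqref{eq:energy}, gives
\begin{equation}\label{eq:Aprime}
\E A'\le CR^2 .
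\end{equation}
Now let $u_t=x_t-x_t'$. Convexity gives $-\ip{\nabla\phi_t(x_t)}{u_t}\le\phi_t(x_t')$. So Lemma~\ref{lem:step} with $h=h_t'$ and $p=d_tG_t$ gives
\[
\|u_{t+1}\|^2\le\|u_t\|^2-2d_t\ip{\xi_t}{u_t}+2d_t\phi_t(x_t')+Cd_t^2\|G_t\|^2 .
\]
The last two terms sum to at most $2\epsilon A'+C\epsilon^2R^2$.

To bound $\Gamma$, note that $|d_t-d_{t-1}|\le\epsilon h_{t-1}$. For $t\ge1$ we also have $|d_t-d_{t-1}|\le(h_{t-1}-h_t)+(h_{t-1}'-h_t')$. The relative decrements of each of these two sequences sum to at most $1+\ell$. Thus
\[
\sum_{t:\,h_{t-1}>0}\frac{|d_t-d_{t-1}|^2}{h_{t-1}^2}\le C\epsilon\ell .
\]
By Cauchy--Schwarz, $\Gamma\le\epsilon\tau\|\bar\xi\|+C\sqrt{\epsilon\ell Y}$. Lemma~\ref{lem:noise} now yields
\begin{equation}\label{eq:round}
\E\max_t\|x_t-x_t'\|^2\le C\theta^2R^2 .
\end{equation}

\subsubsection{Deleting a block}

Fix disjoint blocks $K\subseteq\{1,\dots,n\}$. Let $\phi_t^K=\frac1B\sum_{i\in I_t\cap K}\phi(\cdot\,;z_i)$, define $\xi_t^K$ in the same way, and let $\bar\xi^K=\frac1n\sum_{i\in K}\xi(z_i)$. Starting from $x_0$, define
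\begin{align*}
\tilde y^K_{t+1}&=\tilde y^K_t-h_t'\big(\nabla(\phi_t-\phi_t^K)(\tilde y^K_t)+\xi_t\big),\\
y^K_{t+1}&=y^K_t-h_t'\big(\nabla(\phi_t-\phi_t^K)(y^K_t)+\xi_t-\xi_t^K\big).
\end{align*}
A gradient step on $\phi_t-\phi_t^K$ is nonexpansive. Hence $\|x_t'-\tilde y_t^K\|\le P_K:=\sum_sh_s'\|\nabla\phi_s^K(x_s')\|$. By \eqref{eq:coco} and Cauchy--Schwarz,
\begin{equation}\label{eq:P}
\sum_KP_K\le\sum_th_t'\sqrt{2L\phi_t(x_t')}\le\sqrt{2L\tau A'} .
\end{equation}
Let $U_K=\max_t\|\tilde y_t^K-y_t^K\|$. Lemma~\ref{lem:step} with $p=h_t'\xi_t^K$ and Lemma~\ref{lem:noise} give, with $h'_{-1}=0$,
\[
\E U_K^2\le C\,\E\Big[\tau^2\|\bar\xi^K\|^2+\Big(\sum_t|h_t'-h_{t-1}'|\,\|\xi_t^K\|\Big)^2+\sum_th_{t-1}^2\|\xi_t^K\|^2\Big].
\]
We sum the three terms over $K$. The first contributes at most $\tau^2\sigma^2/n$. The second contributes at most $(4\sigma/L)^2$, because $\sum_K\|\xi_t^K\|\le\sigma$. For the third, put $\zeta=\frac{B-1}{Bn(n-1)}\le\min\{\frac1{n^2},\frac1{Bn}\}$. Then
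\[
\E[\|\xi_t^K\|^2\mid\mathcal F_t]=\Big(\frac1{Bn}-\zeta\Big)\sum_{i\in K}\|\xi(z_i)\|^2+\zeta n^2\|\bar\xi^K\|^2 .
\]
Comparing with the same identity for the whole sample, we get
\[
\sum_K\E[\|\xi_t^K\|^2\mid\mathcal F_t]\le\E[\|\xi_t\|^2\mid\mathcal F_t]+\sum_K\|\bar\xi^K\|^2 .
\]
So the third term contributes at most $\E Y+(\tau+2/L)^2\sigma^2/n$. Altogether,
\begin{equation}\label{eq:U}
\E\sum_KU_K^2\le CR^2 .
\end{equation}

\subsubsection{Finishing the proof of Theorem \ref{thm:above}}

Let $\theta_*^2=n^{-1/2}+(L\tau/n^2)^{1/3}$. If $\theta_*>1/10$, the theorem follows from $F(x_t)-F^*\le LX^2/2$, \eqref{eq:energy} and Markov's inequality. Otherwise, carry out the preceding construction at each of the $O(\ell)$ scales $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge\theta_*$. At scale $\theta$, use
\[
J_\theta=\big\lceil8\big(\theta^{-2}+\sqrt{L\tau}/\theta\big)\big\rceil
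\]
blocks of size $m_\theta=\lfloor n/J_\theta\rfloor$. The definition of $\theta_*$ gives $J_\theta\le18n\theta_*^3/\theta\le n$. Hence $m_\theta\ge n/(2J_\theta)$ and $\sum_\theta J_\theta\le36n\theta_*^2$.

Take $\rho^2=CR^2\ell/\delta$. By \eqref{eq:energy}--\eqref{eq:round}, \eqref{eq:U} and Markov's inequality, the following hold together with probability at least $1-\delta/2$. First, $X\le\rho$ and $\sum_th_t\Phi(x_t)\le CR^2/\delta$. Second, at every scale,
\[
\max_t\|x_t-x_t'\|\le\theta\rho,\qquad2A'\le\rho^2,\qquad\sum_KU_K^2\le\rho^2 .
\]
On this event, at most $\theta^{-2}$ blocks have $U_K>\theta\rho$. By \eqref{eq:P}, at most $\sqrt{L\tau}/\theta$ have $P_K>\theta\rho$. So at least $7/8$ of the blocks at each scale satisfy
\begin{equation}\label{eq:close}
\max_t\|x_t-y_t^K\|\le3\theta\rho .
\end{equation}

Let $\mathcal N_K$ be the set of endpoints of the recursion for $y^K$ as the schedule ranges over all nonincreasing sequences in $\mathcal G^T$. This set contains every $y_t^K$, since a schedule can be padded with zeros. It is independent of $(z_i)_{i\in K}$. Moreover,
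\[
\log|\mathcal N_K|\le|\mathcal G|\log(T+1)\le C\ell^3/\theta^2 .
\]
Put $\psi(x;z)=\sqrt{2\phi(x;z)/L}$. By \eqref{eq:coco}, $\psi$ is $1$-Lipschitz in $x$, and so $\psi(x;z)\le\|x\|$. Write $\mathsf P$, $\mathsf P_S$ and $\mathsf P_K$ for the population, sample and block distributions of $z$.

For a fixed event $E$, the multiplicative Chernoff bound gives $\mathsf P(E)\le2\mathsf P_K(E)+8s/m_\theta$ with probability at least $1-e^{-s}$. Take a union bound and use $\delta\ge1/n$. With probability at least $1-\delta/2$, for all scales, all blocks and all $y\in\mathcal N_K$,
\begin{equation}\label{eq:chernoff}
\mathsf P\big(\psi(y;z)>6\theta\rho\big)\le2\mathsf P_K\big(\psi(y;z)>6\theta\rho\big)+\frac{C\ell^3J_\theta}{n\theta^2}.
\end{equation}

Assume both events hold, and fix $t$ and $\theta$. The blocks cover at least half of the sample. So at least half of them satisfy $\mathsf P_K(\psi(x_t;z)>3\theta\rho)\le4\mathsf P_S(\psi(x_t;z)>3\theta\rho)$, and one of these also satisfies \eqref{eq:close}. For that block, \eqref{eq:chernoff} at $y=y_t^K$ and the Lipschitz property give
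\begin{equation}\label{eq:levels}
\mathsf P\big(\psi(x_t;z)>9\theta\rho\big)\le8\mathsf P_S\big(\psi(x_t;z)>3\theta\rho\big)+\frac{C\ell^3J_\theta}{n\theta^2}.
\end{equation}
Every number $s\in[0,\rho]$ satisfies
\[
s^2\le(18\theta_*\rho)^2+\sum_\theta(18\theta\rho)^2\,\mathbf 1\{s>9\theta\rho\},\qquad
\sum_\theta(\theta\rho)^2\,\mathbf 1\{s>3\theta\rho\}\le s^2 .
\]
Apply these with $s=\psi(x_t;z)$ and use \eqref{eq:levels}. We obtain, for all $t$,
\[
F(x_t)-F^*\le C\Phi(x_t)+CL\rho^2\ell^3\theta_*^2 .
\]
Multiplying by $h_t/\tau$ and summing proves the theorem. \qed

\subsubsection{Proof of Corollary \ref{cor:above}}

Take $\kappa=\min\{1,2-\eta L/b_0\}$. Replace $h_t$ by zero from the first index at which $h_0+\dots+h_t>\tau$. This preserves monotonicity and measurability. Up to that index, $\|G_t\|\le\sigma+L(D+\sigma\tau)\le Cn^2$, so $h_t\ge c/(n^2\sqrt{t+1})$. The index therefore occurs before $T=\lceil Cn^8\rceil$, and the nonzero steps are at least $1/(LT)$. As in \citet{wwb},
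\[
\sum_th_t^2\|G_t\|^2=\eta^2\sum_{t:\,h_t>0}\Big(1-\frac{b_t^2}{b_{t+1}^2}\Big)\le\eta^2\sum_{t:\,h_t>0}\log\frac{b_{t+1}^2}{b_t^2}\le C\log n .
\]
Theorem~\ref{thm:above} applies with $R^2=C(\log n+\sigma^2\tau^2/n)$. Since $\sum_th_t\ge\tau-2/L\ge\tau/2$, Jensen's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:below}}

Both lower bounds start from a harmless run and insert a small hidden component that leaves everything the rule observes unchanged. The hidden component first records the sample. Each step longer than $2/L$ then moves the records of different samples further apart by a constant factor. Eventually the iterate moves along a coordinate that is penalized only by unseen examples, and it never moves back.

\subsection{Lemmas}

For triples $i=(x_i,g_i,f_i)$ consisting of a point, a gradient and a value, define the \emph{slack}
\[
\mathsf s_\Lambda(i,j)=f_j-f_i-\ip{g_i}{x_j-x_i}-\frac{\|g_i-g_j\|^2}{2\Lambda}.
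\]

\begin{lem}[\citealp{taylor}]\label{lem:interp}
Suppose all slacks in a finite family of triples are nonnegative. Then there is a convex $\Lambda$-smooth $\hat f$ with $\hat f(x_i)=f_i$ and $\nabla\hat f(x_i)=g_i$. It can be chosen so that all its gradients lie in the convex hull of the $g_i$.
\end{lem}
\begin{proof}
Let $m(y)=\max_i\{f_i+\ip{g_i}{y-x_i}+\|g_i\|^2/(2\Lambda)\}$ and $\hat f(x)=\min_y\{m(y)+\frac\Lambda2\|x-y\|^2\}$. This Moreau envelope is convex and $\Lambda$-smooth, and its gradients are subgradients of $m$. The slack conditions say that the $j$th term attains the maximum at $y=x_j-g_j/\Lambda$. This $y$ is therefore the minimizer for $x=x_j$, which gives the stated value and gradient.
\end{proof}

Slacks add under orthogonal direct sums of triples. We need two kinds of summand. If $Q(v)=\frac12\ip v{Mv}$ with $0\preceq M\preceq\lambda I$, then the triples $(v,Mv,Q(v))$ satisfy
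\begin{equation}\label{eq:slackQ}
\mathsf s_\Lambda(i,j)\ge(1-\lambda/\Lambda)\,Q(v_i-v_j).
\end{equation}
Triples of the form $(\omega,\pi,\ip\pi\omega)$ satisfy
\begin{equation}\label{eq:slacklin}
\mathsf s_\Lambda(i,j)=\ip{\pi_j-\pi_i}{\omega_j}-\frac{\|\pi_i-\pi_j\|^2}{2\Lambda}.
\end{equation}

We now describe the harmless run. Fix $0<\lambda<\Lambda<L$, a quadratic $Q$ as above, stepsizes $h_0,\dots,h_{T-1}\ge0$, and iterates $v_{t+1}=v_t-h_tMv_t$. Partition the indices $0,\dots,T-1$ into consecutive \emph{stages} $k=0,1,\dots$. Let $k(t)$ be the stage of $t$, let $H_k>0$ be the sum of the stepsizes in stage $k$, and let $u_t$ be the sum of those that precede $t$ in its own stage.

The first $N\ge1$ stages are called \emph{writing} stages. Some later stages $k_1<\dots<k_K$ are called \emph{copying} stages, and $k_K$ is the last stage. Fix $q>1$ and numbers $0<\varepsilon_0\le\varepsilon_1\le\cdots$, one for each stage. Put
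\[
\alpha=\frac{\varepsilon_0}2\min\Big\{\frac1{\Lambda\sqrt N},H_0,\dots,H_{N-1}\Big\},\qquad
\beta=\frac{\varepsilon_{k_K}}{2\Lambda},\qquad\mu=L-\Lambda .
\]

\begin{lem}[Hiding an overfitting run]\label{lem:hide}
Let $n\ge2$ and $1\le B\le n$. Assume that, for all $s,t<T$:
\begin{itemize}
\item[(a)] $u_t\le1/\Lambda$, and $H_{k(t)}\ge(1+q)(u_t+1/\Lambda)$ if $k(t)$ is a copying stage;
\item[(b)] $(\Lambda-\lambda)Q(v_t)\ge4\varepsilon_{k(t)}^2$, and $(\Lambda-\lambda)Q(v_s-v_t)\ge4(\varepsilon_{k(s)}^2+\varepsilon_{k(t)}^2)$ if $k(s)\ne k(t)$;
\item[(c)] $\varepsilon_{k_{i+1}}^2\le q\,\varepsilon_{k_i}^2$ for $i<K$, and $q^K\ge1+(B\beta/\alpha)^2$.
\end{itemize}
Then there is a realizable problem in $\mathcal P(L,\|v_0\|,0)$, with $z$ uniform on $\mathcal Z=\{1,\dots,n^3\}$ and gradient norms at most $\max_{t<T}\|Mv_t\|+2\varepsilon_{k_K}+\mu\beta$, that has the following property.

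Suppose the sample points are distinct, the batch is constant within each writing stage, and these $N$ batches cover the sample. Run \eqref{eq:sgd} with $h_0,\dots,h_{T-1}$, followed by arbitrary nonnegative stepsizes. Then for $s,t<T$ we have $F(x_t)\ge Q(v_t)/2$ and
\begin{equation}\label{eq:transcript}
\begin{aligned}
\ip{G_s}{G_t}&=\ip{Mv_s}{Mv_t}+\varepsilon_{k(t)}^2\mathbf 1\{k(s)=k(t)\},\\
\frac1B\sum_{i\in I_t}f(x_t;z_i)&=Q(v_t)-u_t\varepsilon_{k(t)}^2 .
\end{aligned}
\end{equation}
Moreover, some coordinate $w$ satisfies $w(x_t)\ge0$ for all $t$, $w(x_t)\ge\beta$ for all $t\ge T$, and
\begin{equation}\label{eq:trap}
F(x)\ge\tfrac\mu4\min\{|w(x)|,\beta\}^2\qquad\text{for all }x .
\end{equation}
\end{lem}

\begin{proof}
\emph{Records.} A \emph{history} is a list $A=(A_0,\dots,A_{N-1})$ of $B$-element subsets of $\mathcal Z$. Take $K+1$ mutually orthogonal copies, numbered $0,\dots,K$, of a space with orthonormal basis $\{e_{k,z}:k<N,\ z\in\mathcal Z\}\cup\{e_A:A\text{ a history}\}$. In copy $i$, define
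\[
y^i(A)=\frac\alpha B\sum_{k<N}\sum_{z\in A_k}e_{k,z}+\beta_ie_A,
\]
where $\beta_0=0$ and $\beta_i^2=\min\{(q^i-1)\alpha^2/B^2,\ \varepsilon_{k_i}^2/(4\Lambda^2)\}$ for $i\ge1$. By (c), $\beta_K=\beta$, and $\beta_i^2+\alpha^2/B^2$ grows by a factor of at most $q$ with each increment of $i$.

For $A\ne A'$, put $d_i=\|y^i(A)-y^i(A')\|$. Then $d_i^2=d_0^2+2\beta_i^2$ and $d_0^2\ge2\alpha^2/B^2$. Consequently,
\begin{equation}\label{eq:growth}
d_i^2\le q\,d_{i-1}^2 .
\end{equation}
The norm of $y^i(A)$ does not depend on $A$. For $i\ge1$, both $\|y^{i-1}(A)\|^2$ and $\|y^i(A)\|^2$ are at most $\varepsilon_{k_i}^2/(2\Lambda^2)$.

\emph{Hidden gradients.} In a writing stage $k$, define the following vectors in copy $0$:
\[
p_k^z(A)=-\frac\alpha{H_k}e_{k,z},\qquad p_k(A)=\frac1B\sum_{z\in A_k}p_k^z(A).
\]
In the copying stage $k=k_i$, set $p_k^z(A)=p_k(A)=(y^{i-1}(A)-y^i(A))/H_k$. In all other stages, set both vectors to zero. These vectors all have norm at most $\varepsilon_k/2$, by the definition of $\alpha$ and because $H_{k_i}\ge2/\Lambda$.

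The path $y_t(A)=-\sum_{s<t}h_sp_{k(s)}(A)$ reaches $y^0(A)$ at the end of the writing stages. During stage $k_i$ it moves along the segment from $y^{i-1}(A)$ to $y^i(A)$. In particular, $\|y_t(A)\|\le\varepsilon_{k(t)}/\Lambda$.

\emph{Concealment.} The Gram matrix of the vectors $p_k(A)$ does not depend on $A$. The nonzero ones split into three orthogonal families: the writing stages, the stages $k_i$ with $i$ odd, and those with $i$ even. Hence this Gram matrix is at most $\frac34\operatorname{diag}(\varepsilon_k^2)$ in the semidefinite order. We can therefore choose vectors $r_k$ in a further orthogonal space, not depending on $A$, such that the vectors $\pi_k(A)=(r_k,p_k(A))$ are orthogonal with norms $\varepsilon_k$. Put
\[
\pi_k^z(A)=(r_k,p_k^z(A)),\qquad\omega_t(A)=-\sum_{s<t}h_s\pi_{k(s)}(A).
\]
Then $\|\pi_k^z(A)\|^2\le\frac54\varepsilon_k^2$. For $k=k(t)$, any stage $l$ and any history $A'$,
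\begin{equation}\label{eq:cross}
\big|\ip{\pi_l^z(A')-\pi_l(A)}{\omega_t(A)}\big|=\big|\ip{p_l^z(A')-p_l(A)}{y_t(A)}\big|\le\varepsilon_l\varepsilon_k/\Lambda .
\end{equation}
Also, $\ip{\pi_l(A)}{\omega_t(A)}$ is nonpositive, and it equals $-u_t\varepsilon_k^2$ when $l=k$.

\emph{Interpolation.} Fix $z$. Consider the zero triple together with the triples
\[
\Big(\big(v_t,\omega_t(A)\big),\ \big(Mv_t,\pi^z_{k(t)}(A)\big),\ Q(v_t)+\ip{\pi^z_{k(t)}(A)}{\omega_t(A)}\Big)
\]
for all $t<T$ and all $A$. We check the slack from $(s,A')$ to $(t,A)$. Write $l=k(s)$ and $k=k(t)$.

If $l\ne k$, then by \eqref{eq:cross} and (a), the part \eqref{eq:slacklin} is at least
\[
-\frac1\Lambda\Big(2\varepsilon_k^2+\varepsilon_k\varepsilon_l+\frac54(\varepsilon_k^2+\varepsilon_l^2)\Big)\ge-\frac4\Lambda(\varepsilon_k^2+\varepsilon_l^2).
\]
By (b), the part \eqref{eq:slackQ} compensates for this. The same estimate covers the zero triple, regarded as a separate stage with $\varepsilon=0$.

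If $l=k$, the part \eqref{eq:slackQ} is nonnegative. The part \eqref{eq:slacklin} vanishes unless $k=k_i$ for some $i$ and $A\ne A'$. In that case write $H=H_k$ and $u=u_t$, so that $y_t(A)=(1-u/H)y^{i-1}(A)+(u/H)y^i(A)$. Equality of norms gives $\ip{y^j(A)-y^j(A')}{y^j(A)}=d_j^2/2$. Thus \eqref{eq:slacklin} equals
\[
\frac{(H-u-1/\Lambda)\,d_{i-1}^2-(u+1/\Lambda)\,d_i^2}{2H^2},
\]
which is nonnegative by (a) and \eqref{eq:growth}.

Lemma~\ref{lem:interp} now gives a convex $\Lambda$-smooth interpolant $\hat f_z$. Because of the zero triple, $\hat f_z\ge\hat f_z(0)=0$.

\emph{The losses.} Let $w_A$ be the coordinate along $e_A$ in copy $K$. Let $\Pi_z$ be the projection onto the coordinates $w_A$ with $z\notin\bigcup_kA_k$. Define
\[
f(x;z)=\hat f_z(x)+\mu\,\chi_\beta(\|\Pi_zx\|),\qquad x_0=(v_0,0),\qquad x^*=0 .
\]
This problem is realizable, and it has the stated smoothness and gradient bounds.

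Let $A$ be the history formed by the actual writing batches, and set $w=w_A$. Every sample point $z$ lies in $\bigcup_kA_k$, so $\Pi_z$ annihilates the points $(v_t,\omega_t(A))$. The batch average of $\pi^z_{k(t)}(A)$ is $\pi_{k(t)}(A)$. By induction, $x_t=(v_t,\omega_t(A))$ for $t\le T$, which gives \eqref{eq:transcript}. For every $z\in\mathcal Z$ and $t<T$, \eqref{eq:cross}, (a) and (b) give
\[
f(x_t;z)\ge Q(v_t)-2\varepsilon_{k(t)}^2/\Lambda\ge Q(v_t)/2 .
\]

Every interpolated gradient has nonpositive $w$-coordinate. By Lemma~\ref{lem:interp}, so does $\nabla\hat f_z(x)$ for every $x$. For sample points $z$, the Huber term does not depend on $w$. Hence $w(x_t)$ is nondecreasing for all time, with $w(x_0)=0$ and $w(x_T)=\beta$. Finally, at least half of $\mathcal Z$ lies outside the sample, and for those $z$ we have $\|\Pi_zx\|\ge|w(x)|$. This proves \eqref{eq:trap}.
\end{proof}

We also need a standard convergence estimate; compare \citet{levy}.

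\begin{lem}\label{lem:converge}
Let $\Psi_t\ge0$ be convex $L$-smooth functions that vanish at $0$, and let $\|x_0\|\le D$. For any $\eta,b_0>0$, AdaGrad-Norm with $G_t=\nabla\Psi_t(x_t)$ satisfies $\sup_t\|x_t\|^2+\sum_{t\ge0}\Psi_t(x_t)\le C$, where $C$ depends only on $\eta,b_0,L,D$.
\end{lem}
\begin{proof}
If $b_{t+1}\ge\eta L$, then $h_t^2\|G_t\|^2\le h_t\ip{G_t}{x_t}$ by \eqref{eq:coco}. The remaining terms $h_t^2\|G_t\|^2$ sum to at most $\eta^4L^2/b_0^2$. Hence
\[
\|x_t\|^2+\sum_{s<t}h_s\ip{G_s}{x_s}\le W:=D^2+\eta^4L^2/b_0^2 .
\]
Since $b_{t+1}-b_t\le\|G_t\|^2/b_{t+1}\le(L/\eta)h_t\ip{G_t}{x_t}$, we get $b_t\le b_0+LW/\eta$. So $h_t$ is bounded below, and $\Psi_t(x_t)\le\ip{G_t}{x_t}$ finishes the proof.
\end{proof}

\subsection{Main proof}

Claim (1) holds on every realizable problem by Lemma~\ref{lem:converge}.

\subsubsection{The lower bounds}

Put $h_+=\eta/b_0>2/L$. Choose $\Lambda\in(2/h_+,L)$ and $r>1$ with $1+r^4<h_+\Lambda$. Set $q=r^4$ and $\lambda=(1+r)/h_+<\Lambda$. Choose $h_-<h_+$ such that $h_-\Lambda\ge1+q$ and $r_-:=h_-\lambda-1>1$. Define
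\[
N=\Big\lceil\frac{2n}B\log n\Big\rceil,\qquad T_0=\lceil2N+\log_r(2nN)\rceil,\qquad T_1=\Big\lceil T_0\frac{\log r}{\log r_-}\Big\rceil\le CN .
\]
Let $\bar v,c_1,c_2\in(0,1)$ be small constants. Put $\gamma=c_1/T_1$ and $Q(v)=\lambda v^2/2$ on $\R$. Starting from $v_0=\bar v\,r^{-T_0}$, define
\begin{equation}\label{eq:script}
\varepsilon_t=c_2|v_t|,\quad b_{t+1}^2=b_t^2+\lambda^2v_t^2+\varepsilon_t^2+\gamma^2,\quad h_t=\frac\eta{b_{t+1}},\quad v_{t+1}=(1-h_t\lambda)v_t .
\end{equation}
Let $T$ be the first index with $|v_T|\ge\bar v$.

Suppose $t<\min\{T,T_1\}$ and $h_s\ge h_-$ for all $s<t$. Then $|v_{s+1}|/|v_s|\in[r_-,r]$ for $s<t$, so
\[
b_{t+1}^2-b_0^2\le\frac{(\lambda^2+1)\bar v^2}{1-r_-^{-2}}+c_1^2 .
\]
For small $\bar v$ and $c_1$, this implies $h_t\ge h_-$. By induction, $T_0\le T\le T_1$, and $h_t\in[h_-,h_+]$ for all $t<T$.

Make each step its own stage. The first $N$ stages write and the remaining $K=T-N$ stages copy. Condition (a) of Lemma~\ref{lem:hide} holds because $u_t=0$ and $h_t\Lambda\ge1+q$. Condition (b) holds for small $c_2$, because $|v_s-v_t|\ge(1-1/r_-)\max\{|v_s|,|v_t|\}$ for $s\ne t$. For (c), we have $\varepsilon_{t+1}\le r\varepsilon_t$ and $\beta/\alpha\le\sqrt N\,r^T$, so
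\[
q^K=r^{2T}r^{2T-4N}\ge4n^2N^2r^{2T}\ge1+(B\beta/\alpha)^2 .
\]
The lemma therefore applies, and $\beta\ge c_2\bar v/(2\Lambda r)$ is bounded below by a constant.

Add one more coordinate $\nu$, with $\nu_0=D/2$, and add $L\chi_{\gamma/L}(\nu)$ to every loss. Take the constants small enough that $\bar v\le D/2$, $c_1h_+\le D/4$ and $c_1/L\le D/8$. The resulting problem is realizable, lies in $\mathcal P(L,D,0)$, and has $C$-Lipschitz losses. For $t\le T$ we have $\nu_t\ge D/4$, so the new partial derivative equals $\gamma$. At all times, $\nu_t\ge-h_+\gamma\ge-D/4$.

The sample has a repeated point with probability at most $1/(2n)$. The first $N$ batches miss an index with probability at most $n(1-B/n)^N\le1/n$. Outside these events, \eqref{eq:transcript} gives $\|G_t\|^2=\lambda^2v_t^2+\varepsilon_t^2+\gamma^2$ along the run with stepsizes \eqref{eq:script}. By induction, these are exactly the stepsizes that Algorithm 1 chooses for $t<T$.

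Let $x$ be a convex combination of iterates. If the indices $t\ge T$ have weight at least $1/4$, then $w(x)\ge\beta/4$, and \eqref{eq:trap} gives $F(x)\ge\mu\beta^2/64$. This proves (2). Otherwise the $\nu$-coordinate of $x$ is at least $D/8$, so $F(x)\ge\gamma D/16\ge c/N$. Together, the two cases prove (3).

\subsubsection{The matching upper bound}

Let $B=n$, and let $(y_t,\tilde b_t)$ be the deterministic run of AdaGrad-Norm on $F$. Lemma~\ref{lem:converge} gives $\|y_t-x^*\|\le C$ and $\min_{t\le m}F(y_t)-F^*\le C/(m+1)$. It follows that $\Delta_t=\|\nabla F_S(y_t)-\nabla F(y_t)\|$ satisfies $\E\Delta_t^2\le C/n$.

The maps $(g,b)\mapsto\sqrt{b^2+\|g\|^2}$ and $(g,b)\mapsto\eta g/\sqrt{b^2+\|g\|^2}$ are Lipschitz on $\{b\ge b_0\}$. So $e_t=\|x_t-y_t\|+|b_t-\tilde b_t|$ satisfies $e_{t+1}\le C(e_t+\Delta_t)$, and hence $\E e_t^2\le C^t/n$. By smoothness and \eqref{eq:coco},
\[
F(x_t)-F^*\le2(F(y_t)-F^*)+Le_t^2 .
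\]
Take $m=\lfloor c\log n\rfloor$ with $c$ small, and use the index $t\le m$ that minimizes $F(y_t)$. This gives the bound $C'/\log n$. \qed

\section{Proof of Theorem \ref{thm:all}}

We show the rule a history that is consistent with a very smooth function. Adaptivity forces it to take many long steps. Lemma~\ref{lem:hide} then produces a learning problem with the same history.

\subsection{Lemmas}

Let $V$ be the space of sequences $(v(i))_{i\in\mathbb Z}$ supported in $[-T,T]$. For $\lambda=1/(18T)$, put
\[
Q(v)=\frac\lambda8\sum_{i\in\mathbb Z}\big(v(i+1)-v(i)\big)^2=\frac12\ip v{Mv}.
\]
Then $0\preceq M\preceq\lambda I$. Let $v_0$ be the indicator of $0$.

\begin{lem}\label{lem:chain}
Let $v_{t+1}=v_t-h_tMv_t$ with arbitrary $h_t\ge0$, and let $t<T$.
\begin{itemize}
\item[(i)] $Q(v_t)\ge\lambda^3/(32T^9)$. The same bound holds for $Q(v_t-v_s)$ if $s<t$ and $h_s+\dots+h_{t-1}\ge1/T$.
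\item[(ii)] If at most $K$ of $h_0,\dots,h_{t-1}$ are at least $9$, then $Q(v_t)\ge\lambda/(128(K+1)^3)$.
\end{itemize}
\end{lem}
\begin{proof}
If $v$ is supported in $[-m,m]$, then telescoping and Cauchy--Schwarz give
\begin{equation}\label{eq:poincare}
Q(v)\ge\frac{\lambda\max_i|v(i)|^2}{8(m+1)} .
\end{equation}
We have $(Mv)(i)=\frac\lambda4(2v(i)-v(i-1)-v(i+1))$ for $|i|\le T$. By induction, $v_t$ is supported in $[-t,t]$ and
\[
\sum_iv_t(i)=1,\qquad\sum_ii^2v_t(i)=\frac\lambda2\sum_{s<t}h_s .
\]
The first identity gives $\max_i|v_t(i)|\ge1/(2T)$. Under the hypothesis in (i), the second gives $\max_i|v_t(i)-v_s(i)|\ge\lambda/(2T^4)$, because $\sum_{|i|<T}i^2\le T^3$. Now (i) follows from \eqref{eq:poincare}.

For (ii), the matrices $I-h_sM$ commute, so we may apply those with $h_s\ge9$ first. The resulting vector has sum $1$ and is supported in $[-K,K]$. By \eqref{eq:poincare}, its $Q$-value is at least $\lambda/(32(K+1)^3)$. The product of the other matrices commutes with $M$ and has all eigenvalues at least $1-9T\lambda=1/2$. It therefore reduces $Q$ by a factor of at most $4$.
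\end{proof}

\subsection{Main proof}

Set
\[
K=\lceil C_1\log n\rceil,\qquad T=\Big\lceil\big(600C_0(K+1)^3\big)^{1/a}\Big\rceil,\qquad\lambda=\frac1{18T},\qquad\varepsilon^2=\frac{\lambda^4}{100T^9},
\]
where $C_1=C_1(C_0,a)$ is large enough that $2^K\ge1+4n^2T^2$ for all $n\ge2$.

\emph{The history.} We define $h_0,\dots,h_{T-1}$ recursively, with $v_t$ as in Lemma~\ref{lem:chain}. A stage ends with each step of size at least $1/T$. Thus $v_t$, $k(t)$ and $u_t$ are determined by $h_0,\dots,h_{t-1}$, and $u_t<1$. Let $h_t$ be the stepsize that the rule returns when given the right-hand sides of \eqref{eq:transcript} for indices up to $t$, with every $\varepsilon_k=\varepsilon$. By Lemma~\ref{lem:chain}(i),
\begin{equation}\label{eq:margin}
Q(v_t)\ge3\varepsilon^2/\lambda,\qquad Q(v_s-v_t)\ge3\varepsilon^2/\lambda\quad\text{if }k(s)\ne k(t).
\end{equation}

\emph{The rule takes many long steps.} Take orthonormal vectors $e_k$, one for each stage, in a space orthogonal to $V$. Consider the zero triple and the triples
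\[
\Big(\big(v_t,-\varepsilon\textstyle\sum_{s<t}h_se_{k(s)}\big),\ \big(Mv_t,\varepsilon e_{k(t)}\big),\ Q(v_t)-u_t\varepsilon^2\Big),\qquad t<T .
\]
We compute their slacks with smoothness parameter $2\lambda$. Within a stage, the part \eqref{eq:slacklin} is zero and the part \eqref{eq:slackQ} is nonnegative. For every other pair, including pairs with the zero triple, the part \eqref{eq:slacklin} is at least $-\varepsilon^2-\varepsilon^2/(2\lambda)$. By \eqref{eq:margin}, the part \eqref{eq:slackQ} is then at least $3\varepsilon^2/(2\lambda)$. So all slacks are nonnegative.

Lemma~\ref{lem:interp} gives a nonnegative convex $2\lambda$-smooth interpolant $\Psi$ that vanishes at distance $1$ from $(v_0,0)$. Started at that point, the rule generates exactly the history above on $\Psi$. Suppose at most $K$ of its $T$ steps were at least $9$. Then Lemma~\ref{lem:chain}(ii) and \eqref{eq:margin} would give
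\[
\min_{t<T}\Psi(x_t)\ge\frac12\min_{t<T}Q(v_t)\ge\frac\lambda{256(K+1)^3}>2C_0\lambda T^{-a},
\]
contradicting \eqref{eq:adaptive}. Hence at least $K+1$ stages end with a step of size at least $9$.

\emph{The learning problem.} Let stage $0$ be the only writing stage. Let the copying stages be the first $K$ later stages that end with a step of size at least $9$, and discard all steps after the last of them. Apply Lemma~\ref{lem:hide} to this shortened run, with $L=1$, $\Lambda=1/2$, $B=n$, $N=1$ and $q=2$.

Condition (a) holds because $u_t<1$ and $9\ge3(u_t+2)$. Condition (b) follows from \eqref{eq:margin} and $\lambda\le1/18$. For (c), we have $\beta=\varepsilon$ and $\alpha\ge\varepsilon/(2T)$, so $1+(B\beta/\alpha)^2\le1+4n^2T^2\le2^K$.

We obtain a realizable problem in $\mathcal P(1,1,0)$. Its sample points are distinct with probability at least $1-1/n$. On that event, \eqref{eq:transcript} shows by induction that the rule, run on $F_S$, sees the prescribed history and chooses the prescribed stepsizes through the last copying stage. During that time, $F(x_t)\ge Q(v_t)/2\ge\varepsilon^2$. At all later times, $F(x_t)\ge\varepsilon^2/8$ by \eqref{eq:trap}, whatever stepsizes the rule chooses. Therefore
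\[
\inf_{t\ge0}F(x_t)\ge\frac{\varepsilon^2}8=\frac1{800\cdot18^4\,T^{13}}\ge c\,(\log n)^{-39/a}.
\]
This completes the proof. \qed

\end{document}
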